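\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Short Proof of the Convergence Rates of the\\ Constrained Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constrained gradient method (CGM) handles functional constraints by projecting its search direction onto a linearization of the violated constraints. Zhou, Chen, Ma and Yang proved convergence rates for CGM, from any starting point and over a possibly unbounded feasible set, for strongly convex optimization and for strongly monotone and monotone variational inequalities (VIs). We give a shorter proof of these rates, for the same algorithms, under the same assumptions, and with no loss in any constant. The main observation is that a CGM step is exactly a projected gradient step onto a polyhedron containing the feasible set. As a result, the optimality bounds for VIs require no estimate of the velocity. All the feasibility bounds follow from one scalar recursion.
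\end{abstract}

\noindent\textbf{Mathematical Subject Classifications}: 65K15, 90C25, 90C33

\section{Introduction}\label{sec:intro}

Muehlebach and Jordan \cite{MJ22} designed the constrained gradient method (CGM) for problems of the form
\begin{equation}\label{pro:min}
\min_{x\in\cC} f(x),\qquad \cC:=\{x\in\mathbb{R}^n\mid g_i(x)\le0,\ i\in[m]\},
\end{equation}
in which projection onto $\cC$ is too expensive. Here $[m]:=\{1,\dots,m\}$, and we take $f$ and the $g_i$ to be smooth and convex. Zhang, He and Muehlebach \cite{ZHM25} carried the method over to the variational inequality (VI) of a monotone operator $F:\mathbb{R}^n\to\mathbb{R}^n$:
\begin{equation}\label{pro:vi}
\text{find } x^*\in\cC \text{ such that } \langle F(x^*),x^*-x\rangle\le0\quad\text{for all }x\in\cC .
\end{equation}
Problem \eqref{pro:min} is the case $F=\nabla f$. Given $\alpha>0$, the velocity polytope at $x$ is
\[
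V_\alpha(x):=\{v\in\mathbb{R}^n\mid \alpha g_i(x)+\langle\nabla g_i(x),v\rangle\le0\ \ \forall i\in I_x\},\qquad I_x:=\{i\mid g_i(x)>0\}.
\]
From any $x^0\in\mathbb{R}^n$, CGM with step sizes $\eta_t>0$ computes
\begin{equation}\label{cgm}
v^t=\argmin_{v\in V_\alpha(x^t)}\|v+F(x^t)\|^2,\qquad x^{t+1}=x^t+\eta_tv^t .
\end{equation}
The main result of Zhou, Chen, Ma and Yang \cite{ZCMY25} is a convergence-rate theorem for \eqref{cgm}, which comes in three versions. Their precise statements appear in Sections \ref{sec:min}--\ref{sec:mvi} below, under the same numbers.

\medskip
\begin{mdframed}
\textbf{Results adapted from \cite{ZCMY25}.} The following hold even if $x^0\notin\cC$ and $\cC$ is unbounded.
\begin{itemize}
\item[(a)] (Theorem 3.1.) For smooth, strongly convex $f$, the objective residual is $\mathcal{O}(1/T)$ and the constraint violation is $\mathcal{O}(\log T/T)$.
\item[(b)] (Theorem 4.1.) For strongly monotone $F$ with a relaxed Lipschitz property, a weighted average of the iterates has Minty gap $\mathcal{O}(1/T)$ and constraint violation $\mathcal{O}(\log T/T)$.
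\item[(c)] (Theorem 5.1.) For bounded monotone $F$ and Lipschitz $g_i$, with a slowly growing ball added as a constraint, the restricted Minty gap and the constraint violation of the average are $\mathcal{O}(1/\sqrt T)$ up to logarithmic factors.
\end{itemize}
\end{mdframed}
\medskip

The analyses of VIs in \cite{ZHM25,ZCMY25}, the later one in \cite[Theorem 3.1]{YJSY26}, and the regret analysis in \cite{KMM23} have a common starting point. They show that $\langle v^t+F(x^t),x^t-x\rangle\le0$ for $x\in\cC$, which for exactly solved subproblems gives
\begin{equation}\label{old}
\|x^{t+1}-x\|^2\le\|x^t-x\|^2-2\eta_t\langle F(x^t),x^t-x\rangle+\eta_t^2\|v^t\|^2 .
\end{equation}
The velocity $v^t$ can be large when $x^t$ is far from $\cC$, so distance and velocity must be controlled in terms of each other. This is done with an auxiliary constraint in \cite{KMM23,ZHM25}, with safeguards on the velocity and the iterate in \cite{YJSY26}, and with coupled quadratic estimates in \cite[Lemma 4.1]{ZCMY25}.

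\paragraph{Motivation and contributions.}
We show that this coupling can be avoided, and we prove (a)--(c) in full. There are three simplifications.
\begin{itemize}
\item[(i)] If $\alpha\eta_t\le1$, then $x^{t+1}$ is the projection of $x^t-\eta_tF(x^t)$ onto a polyhedron containing $\cC$. Hence \eqref{old} holds with $\|F(x^t)\|$ in place of $\|v^t\|$. This is the usual inequality for the projected gradient method. It gives the boundedness of the iterates in (b) and the gap bounds in (b) and (c), with no further reference to the velocity or the constraints.
\item[(ii)] In (a), no separate lemma on the velocity is needed. The descent inequality, evaluated at the trial step size $1/(2\ell_f)$, already is the velocity bound of \cite{ZCMY25}.
\item[(iii)] One induction replaces the four feasibility arguments of \cite{ZCMY25}. In particular, we never split the trajectory at the last time a constraint was satisfied.
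\end{itemize}
The two qualitative convergence theorems of \cite{ZCMY25} then follow in a few lines each. Projecting onto a superset of $\cC$ is a classical idea, used for VIs by Fukushima \cite{F86}; see Appendix \ref{app}. Our contribution is to apply it to CGM. Steps retained from earlier proofs are credited where they occur.

\paragraph{Organization.}
Section \ref{sec:pre} contains the two lemmas shared by all settings. Sections \ref{sec:min}, \ref{sec:vi} and \ref{sec:mvi} prove (a), (b) and (c), and can be read independently. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
We write $[r]_+:=\max\{r,0\}$, and $\cB(x,R)$ for the closed Euclidean ball. The projection onto a nonempty closed convex set $K$ is denoted by $P_K$; it is nonexpansive, that is, $\|P_Ky-P_Kz\|\le\|y-z\|$. A function $\phi$ is $\ell$-smooth if $\nabla\phi$ is $\ell$-Lipschitz, in which case $\phi(x+d)\le\phi(x)+\langle\nabla\phi(x),d\rangle+\frac\ell2\|d\|^2$. An operator $F$ is $\mu$-strongly monotone if $\langle F(y)-F(z),y-z\rangle\ge\mu\|y-z\|^2$ for all $y,z$, and monotone if this holds with $\mu=0$.

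As in \cite{ZCMY25}, we assume throughout that each $g_i$ is convex and $\ell_g$-smooth, and that the problem has a solution $x^*\in\cC$. We put $\gamma_t:=\alpha\eta_t$ and assume $0<\gamma_t\le1$. Every parameter choice in \cite[Theorems 3.1, 4.1, 5.1]{ZCMY25} satisfies this.

\paragraph{Optimality measures.}
A point $z$ is judged by its constraint values $g_i(z)$ and by its Minty gap or restricted Minty gap,
\[
\cG(z):=\sup_{x\in\cC}\langle F(x),z-x\rangle,\qquad
\cG_R(z):=\sup_{x\in\cC\cap\cB(0,R)}\langle F(x),z-x\rangle .
\]

\paragraph{Useful lemmas.}
The first lemma contains the geometry of the method.

\begin{lemma}[CGM as a Projected Gradient Method]\label{lem:proj}
For every $x\in\cC$ we have $\alpha(x-x^t)\in V_\alpha(x^t)$, so $v^t$ is well defined. Moreover,
\begin{align}
\|x^{t+1}-x\|&\le\|x^t-\eta_tF(x^t)-x\|,\label{fejer}\\
\|v^t\|&\le\|F(x^t)\|+\alpha\|x^t-x\|.\label{speed}
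\end{align}
\end{lemma}

\begin{proof}
Let $V:=V_\alpha(x^t)$ and $0<s\le1/\alpha$. For $i\in I_{x^t}$, convexity and $g_i(x)\le0<g_i(x^t)$ give
\[
\langle\nabla g_i(x^t),x-x^t\rangle\le-g_i(x^t)\le-s\alpha\,g_i(x^t).
\]
Thus $x\in x^t+sV$. The choice $s=1/\alpha$ gives the first claim. The choice $s=\eta_t$ shows that $x$ lies in the polyhedron $K_t:=x^t+\eta_tV$. Under the substitution $u=x^t+\eta_tv$, the update \eqref{cgm} becomes
\[
x^{t+1}=P_{K_t}\bigl(x^t-\eta_tF(x^t)\bigr),
\]
so \eqref{fejer} follows from nonexpansiveness. Likewise, $v^t=P_V(-F(x^t))$ is within distance $\|F(x^t)\|$ of $P_V(0)$, and $\|P_V(0)\|\le\|\alpha(x-x^t)\|$. This is \eqref{speed}.
\end{proof}

If $F$ is $\mu$-strongly monotone with $\mu\ge0$, squaring \eqref{fejer} gives
\begin{equation}\label{key}
\|x^{t+1}-x\|^2\le(1-2\mu\eta_t)\|x^t-x\|^2-2\eta_t\langle F(x),x^t-x\rangle+\eta_t^2\|F(x^t)\|^2\qquad\forall x\in\cC .
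\end{equation}

The second lemma turns a velocity bound into a feasibility rate. The two one-step estimates in its proof come from \cite{KMM23,ZHM25}, and the induction for constant steps from \cite{ZHM25,ZCMY25}.

\begin{lemma}[Constraint Violation]\label{lem:feas}
Fix $i\in[m]$ and write $h_t:=g_i(x^t)$. Suppose that $\|v^t\|\le M$ and $\|\nabla g_i(x^{t+1})\|\le L$ at every step performed. With $a:=LM/\alpha$ and $b:=\ell_gM^2/(2\alpha^2)$, we have
\begin{equation}\label{onestep}
h_{t+1}\le\max\{a\gamma_t,\ (1-\gamma_t)h_t+b\gamma_t^2\}.
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] if $\gamma_t\equiv\gamma$, then $h_t\le U_t:=(1-\gamma)^t[h_0]_++\gamma\max\{a,b\}$;
\item[(ii)] if $\gamma_t=1/(t+c)$ with $c\ge1$, then $(t+c-1)h_t\le H_t:=\max\{(c-1)[h_0]_+,a\}+b\sum_{r=0}^{t-1}\frac1{r+c}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $h_t\le0$, convexity gives $h_{t+1}\le h_t+\eta_t\langle\nabla g_i(x^{t+1}),v^t\rangle\le a\gamma_t$. If $h_t>0$, then $\langle\nabla g_i(x^t),v^t\rangle\le-\alpha h_t$, and smoothness gives $h_{t+1}\le(1-\gamma_t)h_t+b\gamma_t^2$. This proves \eqref{onestep}.

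Both (i) and (ii) hold at $t=0$. By \eqref{onestep}, the respective induction steps are
\[
h_{t+1}\le\max\{a\gamma,\ (1-\gamma)U_t+b\gamma^2\}\le U_{t+1},\qquad
(t+c)h_{t+1}\le\max\Bigl\{a,\ H_t+\frac b{t+c}\Bigr\}=H_{t+1}.\qedhere
\]
\end{proof}

\section{CGM for Strongly Convex Optimization}\label{sec:min}

\begin{assumption}\label{ass:min}
The function $f$ is $\mu$-strongly convex and $\ell_f$-smooth, with $\ell_f\ge\mu>0$.
\end{assumption}

Here \eqref{cgm} is run with $F=\nabla f$, $\alpha=\mu$ and $0<\eta_t\le1/\ell_f$. Let $\kappa:=\ell_f/\mu$, $f^*:=f(x^*)$, $f_\star:=\min_{\mathbb{R}^n}f$ and $\Delta:=[f(x^0)-f^*]_+$. The constants of \cite{ZCMY25} are
\[
C_1:=\sqrt{4(2\ell_f-\mu)\Delta+8\ell_f(f^*-f_\star)},\qquad
C_2:=\frac{\|\nabla f(x^*)\|+\sqrt{\|\nabla f(x^*)\|^2+2\mu\Delta}}{\mu},
\]
and $L_g:=\max\{\|\nabla g_i(x)\|: x\in\cB(x^*,C_2),\ i\in[m]\}$.

Inequality \eqref{descent} below is the descent estimate from the proof of \cite[Theorem 3]{ZHM25}. Since $v^t$ does not depend on $\eta_t$, we may use it at two different step sizes.

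\begin{lemma}[Descent and Boundedness]\label{lem:min}
Under Assumption \ref{ass:min}, for all $t\ge0$,
\[
f(x^t)-f^*\le\Delta\prod_{r=0}^{t-1}(1-\gamma_r),\qquad \|v^t\|\le C_1,\qquad \|x^t-x^*\|\le C_2 .
\]
\end{lemma}

\begin{proof}
The velocity $v^t$ minimizes $q(v):=\langle\nabla f(x^t),v\rangle+\frac12\|v\|^2$ over $V_\mu(x^t)$. By Lemma \ref{lem:proj} and strong convexity, $q(v^t)\le q(\mu(x^*-x^t))\le\mu(f^*-f(x^t))$. Smoothness then gives, for every $s\ge0$,
\begin{equation}\label{descent}
f(x^t+sv^t)-f^*\le(1-\mu s)\bigl(f(x^t)-f^*\bigr)-\frac s2(1-\ell_fs)\|v^t\|^2 .
\end{equation}
Taking $s=\eta_t$ proves the first bound, and in particular $f(x^t)-f^*\le\Delta$. Taking $s=1/(2\ell_f)$ now gives
\[
f_\star-f^*\le\Bigl(1-\frac\mu{2\ell_f}\Bigr)\Delta-\frac{\|v^t\|^2}{8\ell_f},
\]
which is the second bound. Finally, strong convexity shows that $\rho:=\|x^t-x^*\|$ satisfies $\frac\mu2\rho^2-\|\nabla f(x^*)\|\rho\le\Delta$, so $\rho\le C_2$.
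\end{proof}

\begin{theorem}[Convergence Rates]\label{thm:min}
Let Assumption \ref{ass:min} hold, let $i\in[m]$, and put $a:=C_1L_g/\mu$ and $b:=\ell_gC_1^2/(2\mu^2)$.
\begin{itemize}
\item[(i)] If $T>1$ is an integer with $T\ge\kappa\log T$ and $\eta_t\equiv\log T/(\mu T)$, then
\[
\cG(x^T)\le f(x^T)-f^*\le\frac\Delta T,\qquad
g_i(x^T)\le\frac{[g_i(x^0)]_++\max\{a,b\}\log T}{T}.
\]
\item[(ii)] If $\eta_t=1/(\mu(t+\kappa))$, then for all $t\ge1$,
\[
\cG(x^t)\le f(x^t)-f^*\le\frac{(\kappa-1)\Delta}{t+\kappa-1},\qquad
g_i(x^{t+1})\le\frac{\kappa[g_i(x^0)]_++2a+2b\,(1+\log(t+1))}{t+\kappa+1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $\eta_t\le1/\ell_f$. For $x\in\cC$ and any $z$, convexity gives $\langle\nabla f(x),z-x\rangle\le f(z)-f^*$, so $\cG\le f-f^*$. The product in Lemma \ref{lem:min} is $(1-\log T/T)^T\le1/T$ in case (i), and it telescopes to $(\kappa-1)/(t+\kappa-1)$ in case (ii).

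The feasibility bounds are Lemma \ref{lem:feas} with $M=C_1$ and $L=L_g$. In case (i), take $\gamma=\log T/T$. In case (ii), take $c=\kappa$ and weaken $g_i(x^{t+1})\le H_{t+1}/(t+\kappa)$ by means of
\[
\sum_{r=0}^t\frac1{r+\kappa}\le1+\log(t+1),\qquad
\frac{\kappa-1}{t+\kappa}\le\frac\kappa{t+\kappa+1},\qquad
\frac1{t+\kappa}\le\frac2{t+\kappa+1}.\qedhere
\]
\end{proof}

\section{CGM for Strongly Monotone VIs}\label{sec:vi}

\begin{assumption}\label{ass:vi}
The operator $F$ is continuous and $\mu$-strongly monotone with $\mu>0$. For some $\ell_F\ge\mu$ and $B\ge0$, it satisfies $\|F(x)-F(y)\|^2\le\ell_F^2\|x-y\|^2+B$ for all $x,y\in\mathbb{R}^n$.
\end{assumption}

Let $\kappa:=\ell_F/\mu$ and $c:=8\kappa^2$. Here \eqref{cgm} is run with $\alpha=\mu$ and $\eta_t=1/(\mu(t+c))$. The constants of \cite{ZCMY25} are the nonnegative numbers given by
\[
C_3^2:=\max\Bigl\{\|x^0-x^*\|^2,\ \frac{4\|F(x^*)\|^2}{\mu^2}+\frac{5(\|F(x^*)\|^2+B)}{2\ell_F^2}\Bigr\},\quad
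C_4^2:=8\ell_F^2C_3^2+10(\|F(x^*)\|^2+B),
\]
and $\tilde L_g:=\max\{\|\nabla g_i(x)\|: x\in\cB(x^*,C_3),\ i\in[m]\}$.

\begin{lemma}[Boundedness]\label{lem:vi}
Under Assumption \ref{ass:vi}, for all $t\ge0$,
\[
\|x^t-x^*\|\le C_3,\qquad \|F(x^t)\|\le G:=\tfrac74\ell_FC_3,\qquad \|v^t\|\le G+\mu C_3\le C_4 .
\]
\end{lemma}

\begin{proof}
The definition of $C_3$ gives $\|x^0-x^*\|\le C_3$, $\|F(x^*)\|\le\frac12\mu C_3$ and $B\le\frac25\ell_F^2C_3^2$. Suppose that $\|x^t-x^*\|\le C_3$. Then $\|F(x^t)\|\le(\frac12+\sqrt{7/5}\,)\ell_FC_3\le G$. Since $\eta_t\le\mu/(8\ell_F^2)$, we have $2\mu\eta_t\le1$ and $\eta_tG^2\le\mu C_3^2$. Hence \eqref{key} at $x=x^*$ gives
\[
\|x^{t+1}-x^*\|^2\le(1-2\mu\eta_t)C_3^2+\mu\eta_tC_3^2+\mu\eta_tC_3^2=C_3^2 .
\]
The first two bounds follow by induction. The third follows from \eqref{speed} and $\frac74+1\le\sqrt8$.
\end{proof}

\begin{theorem}[Convergence Rates]\label{thm:vi}
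Let Assumption \ref{ass:vi} hold. Put $w_t:=t+c-1$, $\bar x^T:=\sum_{t=0}^{T-1}w_tx^t\big/\sum_{t=0}^{T-1}w_t$, $a:=C_4\tilde L_g/\mu$ and $b:=\ell_gC_4^2/(2\mu^2)$. Then for all $T\ge1$, $t\ge0$ and $i\in[m]$,
\begin{align}
\cG(\bar x^T)&\le\frac{256\mu\kappa^4C_3^2}{T^2}+\frac{C_4^2}{\mu(T+2c-3)},\label{vi:gap}\\
g_i(\bar x^T)&\le\frac2{T+2c-3}\Bigl(\max\{(c-1)[g_i(x^0)]_+,a\}+b\log(T+1)\Bigr),\label{vi:avg}\\
[g_i(x^{t+1})]_+&\le\frac1{t+c}\Bigl(\max\{(c-1)[g_i(x^0)]_+,a\}+b\sum_{r=0}^t\frac1{r+c}\Bigr).\label{vi:last}
\end{align}
\end{theorem}

\begin{proof}
We use the standard telescoping with linear weights \cite{LSB12}, as do \cite{ZHM25,ZCMY25}. Let $A_t:=w_t(w_t-1)$, so that $A_{t+1}-A_t=2w_t$ and
\[
S:=A_T-A_0=2\sum_{t=0}^{T-1}w_t=T(T+2c-3).
\]
Multiply \eqref{key} by $w_t/\eta_t=\mu A_{t+1}$ and sum over $t<T$. Since $(1-2\mu\eta_t)A_{t+1}=A_t$ and $w_t\eta_t\le1/\mu$, we obtain
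\begin{equation}\label{sum}
S\langle F(x),\bar x^T-x\rangle\le\mu\bigl(A_0\|x^0-x\|^2-A_T\|x^T-x\|^2\bigr)+\frac{TG^2}\mu\qquad\forall x\in\cC .
\end{equation}
As $A_T=A_0+S$, the triangle and Cauchy--Schwarz inequalities give
\[
\frac{\|x^0-x\|^2}{A_T}\le\frac{\|x^T-x\|^2}{A_0}+\frac{\|x^0-x^T\|^2}{S}.
\]
So the bracket in \eqref{sum} is at most $A_0A_T\|x^0-x^T\|^2/S$. This is at most $4c^2C_3^2S/T^2$, because $A_0\le c^2$, $A_T\le(S/T)^2$ and $\|x^0-x^T\|\le2C_3$. Dividing \eqref{sum} by $S$ and using $G\le C_4$ proves \eqref{vi:gap}.

Lemma \ref{lem:feas}(ii) with $M=C_4$ and $L=\tilde L_g$ says that $w_tg_i(x^t)\le H_t$ for all $t$, which gives \eqref{vi:last}. By convexity, it also gives $g_i(\bar x^T)\le2TH_T/S$. Since $\sum_{r=0}^{T-1}1/(r+c)\le\log(T+1)$, this proves \eqref{vi:avg}.
\end{proof}

Convergence of the iterates themselves can be read off from \eqref{sum}, without a further recursion.

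\begin{theorem}[Pointwise Convergence]\label{thm:point}
Under Assumption \ref{ass:vi}, $x^T\to x^*$ as $T\to\infty$.
\end{theorem}

\begin{proof}
Testing \eqref{pro:vi} at $P_{\cC}\bar x^T$ gives $\langle F(x^*),x^*-\bar x^T\rangle\le\|F(x^*)\|\dist(\bar x^T,\cC)$. Set $x=x^*$ in \eqref{sum} and divide by $\mu A_T$. Since $A_T\ge S\ge T^2$,
\[
\|x^T-x^*\|^2\le\frac{\|F(x^*)\|}\mu\dist(\bar x^T,\cC)+\frac{c^2C_3^2}{T^2}+\frac{G^2}{\mu^2T}.
\]
The sequence $\{\bar x^T\}$ is bounded, and its cluster points lie in $\cC$ by \eqref{vi:avg}. Hence $\dist(\bar x^T,\cC)\to0$.
\end{proof}

\begin{remark}[The role of $\alpha$]
Inequality \eqref{key} does not contain $\alpha$. With the same step sizes, the first two bounds of Lemma \ref{lem:vi} and the gap bound \eqref{vi:gap} therefore hold for every $\alpha\in(0,c\mu]$, whereas \cite{ZCMY25} considers $\alpha\le\mu$.

For $\alpha=2\mu$ the logarithm disappears. Indeed, \eqref{speed} allows $M=4\ell_FC_3$ and $L=\tilde L_g$ in Lemma \ref{lem:feas}. With the corresponding $a$ and $b$, \eqref{onestep} gives
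\[
w_{t+1}h_{t+1}\le\max\{2a,\ (1-1/w_t)\,w_th_t+4b/w_t\}.
\]
By induction, $g_i(x^t)\le\max\{w_0[h_0]_+,2a,4b\}/w_t$. The choice $\alpha=2\mu$ and this induction are due to Yao, Jolaoso, Shehu and Yao \cite[Theorem 3.1]{YJSY26}. They use a bounded feasible set, a feasible starting point and two safeguards, none of which is needed under Assumption \ref{ass:vi}.
\end{remark}

\section{CGM for Monotone VIs}\label{sec:mvi}

\begin{assumption}\label{ass:mvi}
The operator $F$ is continuous and monotone, $\|F(x)\|\le L_F$ on $\mathbb{R}^n$ for some $L_F>0$, and $g_1,\dots,g_m$ are $L_g$-Lipschitz.
\end{assumption}

Fix $D_0\ge\max\{1,\|x^0\|,\dist(0,\cC)\}$ and a horizon $T\ge1$, and let $D:=D_0+\log(T+1)$. The expanding-ball method of \cite{ZCMY25} appends the constraint $g_{m+1}(x):=\|x\|^2-D^2\le0$ and performs $T$ steps of \eqref{cgm} with
\[
\alpha=\frac{L_F}D,\qquad \eta_t\equiv\eta=\frac1{10L_F}\sqrt{\frac DT},\qquad\text{so that}\qquad \gamma_t\equiv\gamma=\frac1{10\sqrt{DT}}\le\frac1{10}.
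\]
Lemma \ref{lem:proj} and \eqref{key} now apply with the nonempty set $\cC\cap\cB(0,D)$ in place of $\cC$. The next lemma follows the induction in \cite[Lemma 5.1]{ZCMY25}; we need it only for feasibility.

\begin{lemma}[Boundedness]\label{lem:mvi}
Under Assumption \ref{ass:mvi}, $\|x^t\|\le2D$ for $t\le T$, and $\|v^t\|\le4L_F$ for $t<T$.
\end{lemma}

\begin{proof}
Suppose that $\|x^t\|\le2D$, as is the case for $t=0$. Then \eqref{speed} gives $\|v^t\|\le L_F+3\alpha D=4L_F$, so $\|x^{t+1}-x^t\|\le4\gamma D\le D$. If $\|x^t\|\le D$, it follows that $\|x^{t+1}\|\le2D$. Otherwise $m+1\in I_{x^t}$, and the same conclusion follows from
\[
g_{m+1}(x^{t+1})\le(1-\gamma)g_{m+1}(x^t)+\|x^{t+1}-x^t\|^2\le(3-3\gamma+16\gamma^2)D^2\le3D^2.\qedhere
\]
\end{proof}

\begin{theorem}[Convergence Rates]\label{thm:mvi}
Let Assumption \ref{ass:mvi} hold. Put $\bar x^T:=\frac1T\sum_{t=0}^{T-1}x^t$ and $E:=\max\{\frac12L_g,\frac54\ell_gD\}\sqrt{D/T}$. Then for $i\in[m]$ and $0\le t\le T$,
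\begin{gather}
{[g_i(x^t)]_+}\le(1-\gamma)^t[g_i(x^0)]_++E,\qquad
[g_i(\bar x^T)]_+\le10[g_i(x^0)]_+\sqrt{D/T}+E,\label{mvi:feas}\\
\cG_D(\bar x^T)\le\frac{5L_F(D+D_0)^2}{\sqrt{DT}}+\frac{L_F}{20}\sqrt{\frac DT}.\label{mvi:gap}
\end{gather}
\end{theorem}

The coefficient $1/20$ in \eqref{mvi:gap} is $5/4$ in \cite{ZCMY25}; the other constants agree.

\begin{proof}
For $x\in\cC\cap\cB(0,D)$, summing \eqref{key} with $\mu=0$ gives
\[
\langle F(x),\bar x^T-x\rangle\le\frac{\|x^0-x\|^2}{2\eta T}+\frac{\eta L_F^2}2 .
\]
Since $\|x^0-x\|\le D_0+D$, this proves \eqref{mvi:gap}. By Lemma \ref{lem:mvi}, we may apply Lemma \ref{lem:feas}(i) with $M=5L_F$ and $L=L_g$. Then $\gamma\max\{a,b\}=E$, which gives the first bound in \eqref{mvi:feas}. The second follows by convexity, because $\frac1T\sum_{t<T}(1-\gamma)^t\le1/(\gamma T)=10\sqrt{D/T}$.
\end{proof}

Finally, let the horizon vary while $x^0$ and $D_0$ stay fixed. We use Minty's lemma \cite{M62}: for continuous monotone $F$, a point $z\in\cC$ solves \eqref{pro:vi} if and only if $\langle F(x),z-x\rangle\le0$ for all $x\in\cC$. The segment argument below is that of \cite[Theorem 5.2]{ZCMY25}, arranged to give boundedness and convergence together.

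\begin{theorem}[Large Horizons]
Under Assumption \ref{ass:mvi}, let $\Phi$ consist of the functions $g_1,\dots,g_m$ and $z\mapsto\langle F(x),z-x\rangle$ for $x\in\cC$. Then $[\phi(\bar x^T)]_+\to0$ for each $\phi\in\Phi$. If the solution set $\cX^*$ is bounded, then $\dist(\bar x^T,\cX^*)\to0$, and in particular $\{\bar x^T\}$ is bounded.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{thm:mvi}, since $D\to\infty$ and $D^3/T\to0$. Suppose that $\dist(\bar x^T,\cX^*)\ge\varepsilon>0$ for infinitely many $T$. For these $T$, choose $y^T$ on the segment $[x^*,\bar x^T]$ at distance exactly $\varepsilon$ from $\cX^*$. By Minty's lemma, $\cX^*=\{z\mid\phi(z)\le0\ \forall\phi\in\Phi\}$, so convexity gives $\phi(y^T)\le[\phi(\bar x^T)]_+\to0$. A cluster point of the bounded sequence $\{y^T\}$ thus lies in $\cX^*$ and also at distance $\varepsilon$ from it, which is impossible.
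\end{proof}

\section{Conclusions}\label{sec:con}

When $\alpha\eta_t\le1$, CGM is the projected gradient method on a sequence of polyhedra that contain the feasible set. Its optimality bounds for VIs therefore follow from the usual projected gradient inequality. The particular form of the polyhedra matters for feasibility, where it yields the scalar recursion \eqref{onestep}. Together with one descent inequality for minimization, these facts give all the convergence theorems of \cite{ZCMY25}.

\appendix
\section{Methods related to CGM}\label{app}

Fukushima's relaxed projection method \cite{F86} replaces the projection onto $\{g\le0\}$ by the projection onto the half-space obtained by linearizing $g$ at the current iterate. Gibali, Reich and Zalas \cite{GRZ17} review the resulting family of outer approximation methods and prove convergence for Lipschitz, strongly monotone operators. Inequalities of the type \eqref{fejer} are standard in that literature. The polyhedron in Lemma \ref{lem:proj} is
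\[
K_t=\{u\mid \gamma_tg_i(x^t)+\langle\nabla g_i(x^t),u-x^t\rangle\le0\ \ \forall i\in I_{x^t}\}.
\]
For one violated constraint and $\gamma_t=1$, this is Fukushima's half-space. For $\gamma_t<1$, each bounding hyperplane moves towards $x^t$, which only enlarges the set.

Within the literature on CGM, Muehlebach and Jordan \cite{MJ22} already describe their scheme as an inexact projected gradient method. The inclusion $\cC\subseteq x^t+sV_\alpha(x^t)$ for $s=1/\alpha$ appears in \cite{KMM23,ZHM25,ZCMY25}, and \cite{KMM23} has \eqref{speed} with $2\|F(x^t)\|$ in place of $\|F(x^t)\|$. To our knowledge, earlier rate analyses of CGM do not use the inclusion at $s=\eta_t$.

\begin{thebibliography}{ZCMY25}

\bibitem[Fuk86]{F86}
M.~Fukushima. A relaxed projection method for variational inequalities. \emph{Mathematical Programming} 35 (1986), 58--70.

\bibitem[GRZ17]{GRZ17}
A.~Gibali, S.~Reich and R.~Zalas. Outer approximation methods for solving variational inequalities in Hilbert space. \emph{Optimization} 66 (2017). arXiv:1702.00812.

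\bibitem[KMM23]{KMM23}
P.~Kolev, G.~Martius and M.~Muehlebach. Online learning under adversarial nonlinear constraints. \emph{Advances in Neural Information Processing Systems} 36 (2023). arXiv:2306.03655.

\bibitem[LSB12]{LSB12}
S.~Lacoste-Julien, M.~Schmidt and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem[Min62]{M62}
G.~J.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal} 29 (1962), 341--346.

\bibitem[MJ22]{MJ22}
M.~Muehlebach and M.~I.~Jordan. On constraints in first-order optimization: A view from non-smooth dynamical systems. \emph{Journal of Machine Learning Research} 23(256) (2022), 1--47.

\bibitem[YJSY26]{YJSY26}
Y.~Yao, L.~O.~Jolaoso, Y.~Shehu and J.-C.~Yao. Primal methods for constrained variational inequalities: Optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981, 2026.

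\bibitem[ZCMY25]{ZCMY25}
D.~Zhou, H.~Chen, S.~Ma and J.~Yang. On the convergence of constrained gradient method. arXiv:2511.17430, 2025. Numbering refers to the version that includes monotone VIs.

\bibitem[ZHM25]{ZHM25}
L.~Zhang, N.~He and M.~Muehlebach. Primal methods for variational inequality problems with functional constraints. \emph{Mathematical Programming} (2025). arXiv:2403.12859.

\end{thebibliography}
\end{document}
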